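# Sharp Asymptotics for Private Estimation on Independent Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each individual has $d$ independent attributes, and that we want to solve one fixed estimation problem for every attribute under $(\varepsilon,\delta)$-differential privacy. We determine the sample complexity as $d\to\infty$, including its leading constant. For add/remove neighbors, fixed $\varepsilon$, a fixed risk above the non-private optimum, and $\exp(-d^{1/300})\le\delta=o(d^{-1/2})$, it is
$$\Big(\frac{\sqrt{\mathcal I}}{\mu(\varepsilon)}+o(1)\Big)\sqrt d,\qquad \mu(\varepsilon)=2\sinh(\varepsilon)\,\varphi\Big(\Phi^{-1}\Big(\frac{1}{1+e^{\varepsilon}}\Big)\Big).$$
Here $\varphi,\Phi$ are the standard normal density and distribution function, and $\mathcal I$ is the least Fisher information of a rule that solves the problem for one attribute. The formula holds for all problems with finitely many answers and bounded loss, on attributes that are either finite-valued (under a mild regularity condition) or unit-variance Gaussians with bounded means.

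The constant does not involve $\delta$. Thus the factor $\sqrt{\log(1/\delta)}$ paid by the Gaussian mechanism, which is necessary for arbitrary data, can be removed in this setting. Our algorithm runs in polynomial time and is private on every input. For replacement neighbors we obtain upper and lower constants whose ratio tends to $1$ as $\varepsilon\to0$.

## 1 Introduction

Sensitive datasets often record many attributes per person, and analysts often ask the same question about each attribute. Together, the answers can reveal who contributed to the data [H+08]. Differential privacy [DMNS06] prevents this, and fingerprinting arguments show that it requires about $\sqrt d$ samples for $d$ attributes, even independent ones [BUV14, DSSUV15]. The standard algorithms use more.

> *Example:* We want every marginal of a product distribution on $\{0,1\}^d$ to a small constant root-mean-square error $a$. The Gaussian mechanism uses $\Theta(\sqrt{d\log(1/\delta)}/(a\varepsilon))$ samples. The lower bound of Kamath, Li, Singhal and Ullman [KLSU19, Lemma 6.2] is $\Omega(\sqrt d/(a\varepsilon))$.

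There are good reasons to expect the upper bound to be the truth. Steinke and Ullman [SU17] proved that $\sqrt{\log(1/\delta)}$ is necessary for arbitrary datasets, and Cai, Wang and Zhang [CWZ19] carried this over to subgaussian distributions. The factor is also unavoidable in general composition theorems [KOV15]. However, as [KLSU19] point out, the reduction that produces it does not preserve the property of being a product or Gaussian distribution.

We show that in this example it is the lower bound that has the right order. More generally:

* We give a polynomial-time algorithm that solves $d$ independent copies of an estimation problem with $O(\sqrt d)$ samples, with no dependence on $\delta$ over a wide range.
* We give a tracing attack that matches its leading constant, for each problem in our class and each $\varepsilon$.

The algorithm tracks the privacy loss that each individual has actually incurred, and reweights the data so that no loss leaves $[-\varepsilon,\varepsilon]$. We call this *privacy loss steering*.

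### 1.1 Our Results

#### 1.1.1 A Formula for the Sample Complexity

A *problem* consists of a family $\mathcal P$ of distributions on a set $\mathcal X$, a finite set $\mathcal Y$ of answers, and a loss $\ell:\mathcal P\times\mathcal Y\to[0,1]$. We treat three types.

* **(A)** $\mathcal X$ is finite and $P(x)\ge p_0>0$ for all $P\in\mathcal P$ and $x\in\mathcal X$.
* **(B)** $\mathcal X$ is finite, $\mathcal P$ is the whole simplex $\Delta(\mathcal X)$, and $\ell$ is continuous.
* **(C)** $\mathcal P=\{\mathcal N(\theta,1):|\theta|\le R\}$ for some $R>0$.

An algorithm receives i.i.d. rows from an unknown $P_1\otimes\dots\otimes P_d$, with each $P_j\in\mathcal P$, and returns $Y\in\mathcal Y^d$. It has *risk* $\alpha$ if $\mathbb E\,\ell(P_j,Y_j)\le\alpha$ for every such product and every $j$. Let $n_d(\alpha,\varepsilon,\delta)$ be the least $n$ such that some $(\varepsilon,\delta)$-DP algorithm has risk $\alpha$ whenever it is given at least $n$ rows. Unless we say otherwise, neighboring datasets differ by adding or removing a row.

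The formula involves only one attribute. A *channel* is a smooth map $P\mapsto K_P$ from $\Delta(\mathcal X)$ to the strictly positive distributions on $\mathcal Y$. Writing $\mathbf e_x$ for the point mass at $x$, its *score* and *Fisher information* are
$$h_P(x,y)=\frac{d}{ds}\log K_{(1-s)P+s\mathbf e_x}(y)\Big|_{s=0},\qquad J_K(P)=\mathop{\mathbb E}_{x\sim P,\;y\sim K_P}h_P(x,y)^2 .$$
For type (C), a channel is instead defined on $[-R,R]$, and $h_\theta(x,y)=(x-\theta)\,\partial_\theta\log K_\theta(y)$. Set
$$\mathcal I(\alpha)=\inf\Big\{\sup_{P\in\mathcal P}J_K(P)\ :\ \sup_{P\in\mathcal P}\mathop{\mathbb E}_{y\sim K_P}\ell(P,y)\le\alpha\Big\},\qquad \alpha_0=\inf\{\alpha:\mathcal I(\alpha)<\infty\}.$$
The output law of a non-private algorithm, slightly mixed with the uniform distribution, is a channel. So $\alpha>\alpha_0$ whenever some non-private algorithm has risk below $\alpha$.

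Call a sequence $\delta_d$ *moderate* if $\delta_d\ge\exp(-d^{1/300})$ and $\delta_d\sqrt d\to0$.

**Theorem 1.1.** *Fix a problem of type (A), (B) or (C), a risk $\alpha>\alpha_0$, and $\varepsilon>0$. For every moderate $\delta_d$,*
$$\lim_{d\to\infty}\frac{n_d(\alpha,\varepsilon,\delta_d)}{\sqrt d}=\frac{\sqrt{\mathcal I(\alpha)}}{\mu(\varepsilon)},$$
*where $\mu(\varepsilon)=2\sinh(\varepsilon)\varphi(t(\varepsilon))$ and $t(\varepsilon)=\Phi^{-1}\big(e^\varepsilon/(1+e^\varepsilon)\big)$. Every constant above the limit is attained by a polynomial-time algorithm.*

Running time is counted in real arithmetic, with unit-cost evaluation of fixed smooth functions and unit-cost sampling. The formula separates the statistical problem, which enters only through $\mathcal I$, from the privacy requirement, which enters only through $\mu$. In standard cases it can be evaluated.

**Corollary 1.2.** *Fix $\varepsilon>0$ and a moderate $\delta_d$.*

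1. *Let $\eta>0$, let $a$ be small enough, and then let $d$ be large enough. Estimating every marginal of a product distribution on $\{0,1\}^d$ to root-mean-square error $a$ takes $(1\pm\eta)\sqrt d/(2a\mu(\varepsilon))$ samples. For the mean of $\mathcal N(\theta,I_d)$ with $\theta\in[-R,R]^d$ and $R$ fixed, it takes $(1\pm\eta)\sqrt d/(a\mu(\varepsilon))$.*
2. *Suppose $d$ independent coins have biases in a fixed interval $[p_-,p_+]\subset(0,1)$. Each coin of bias $p_-$ must be labeled low, and each coin of bias $p_+$ high, with error probability at most a fixed $\alpha\in(0,1/2)$. The number of samples needed is*
$$(1+o(1))\,\frac{\arcsin(1-2\alpha)}{\arcsin\sqrt{p_+}-\arcsin\sqrt{p_-}}\cdot\frac{\sqrt d}{\mu(\varepsilon)}.$$

#### 1.1.2 Replacement Neighbors

Let $n_d^{\rm rep}$ be the sample complexity when the number of rows is fixed and neighbors differ by replacing a row, as in [KLSU19]. For a standard normal $Z$, let $\nu(\varepsilon)$ be the solution of $\mathbb E(\nu-Z)_+=e^\varepsilon\,\mathbb E(Z-\nu)_+$.

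**Theorem 1.3.** *Under the assumptions of Theorem 1.1,*
$$\frac{\sqrt{\mathcal I(\alpha)}}{\nu(\varepsilon)}\le\liminf_{d\to\infty}\frac{n_d^{\rm rep}}{\sqrt d}\le\limsup_{d\to\infty}\frac{n_d^{\rm rep}}{\sqrt d}\le\frac{\sqrt{\mathcal I(\alpha)}}{\mu(\varepsilon/2)}.$$

Both denominators are asymptotic to $\varepsilon/\sqrt{2\pi}$ as $\varepsilon\to0$. At $\varepsilon=1$ they are about $0.397$ and $0.396$.

#### 1.1.3 Comparison to Lower Bounds for Arbitrary Data

The hard datasets of [SU17] repeat each row about $\log(1/\delta)$ times. Our algorithm is private on such datasets, but need not be accurate on them. Its accuracy relies on the fact that independent samples from a product distribution are nearly orthogonal after centering.

Some upper limit on $\delta$ is needed: if $\delta\sqrt d\to\infty$, one may publish a growing number of rows out of $o(\sqrt d)$. We have not optimized the exponent $1/300$. Our results are asymptotic and keep the risk per attribute fixed. In particular, they do not cover learning the whole product distribution in total variation, which takes $\Omega(d)$ samples.

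### 1.2 Techniques

**First Attempt: Plugging In.** Let $\hat P_j$ be the empirical distribution of column $j$, and output $Y_j\sim K_{\hat P_j}$. The privacy loss of a row is then a sum of $d$ small terms, and is roughly Gaussian with variance $dJ_K/n^2$. Its typical size is acceptable as soon as $n\approx\sqrt d$. The factor $\sqrt{\log(1/\delta)}$ is paid only to control its tail.

**Privacy Loss Steering.** We process the columns in blocks and give each row a weight. The privacy loss of a row evolves like a diffusion whose volatility is proportional to that weight. We choose the weights so that the likelihood ratio behaves like a martingale that is driven toward the two values $e^{\pm\varepsilon}$. The resulting weights are themselves approximately martingales, so the total weight stays near $n$. A fresh column is independent of the current weights, so reweighting costs essentially no accuracy.

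The difficulty is feedback. Removing one row changes the losses attributed to all the other rows, and hence their weights. We show that this effect is negligible when the rows are nearly orthogonal.

**Removing Correlated Rows.** On arbitrary inputs we must enforce near-orthogonality. A filter that changed two rows in response to one would ruin the constant. We delete correlated rows in pairs, using a greedy matching. Adding a vertex changes the set of unmatched vertices by only one element, so nothing is lost.

**The Matching Attack.** A tracing statistic is approximately Gaussian for a person outside the dataset. For a person inside, privacy allows this law to be tilted by a factor in $[e^{-\varepsilon},e^\varepsilon]$, which moves its mean by at most $\mu(\varepsilon)$ standard deviations. The variational formula for Fisher information supplies the best tracing statistic for each problem.

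### 1.3 Additional Related Work

*Tracing and Direct Sums.* Our attack refines the fingerprinting arguments of [BUV14, DSSUV15, KLSU19] and the score attack of [CWZ23]. Planting one instance among simulated ones is standard in direct-sum theorems [BR11, NSY18]. A direct-sum question for private PAC learning is studied in [BNS16].

*Optimal Noise.* Privacy losses become Gaussian under composition [DRS22], and Fisher information governs the best additive noise in this limit [DSZ21, A+23]. In high dimension and at high privacy, the Gaussian mechanism is asymptotically optimal among spherical additive mechanisms [WBP26]. Our noise depends on the individual rows, so that result does not apply to it. Two-valued tilts are known to be optimal for mean estimation in the local model [B+18, AFT22]. Here one shared output must realize such a tilt for all rows at once.

*Filters.* Privacy filters [RRUV16] and individual filters [FZ21] stop using data when a sum of privacy parameters reaches a budget. We instead track the signed, realized loss. Our weight function is the drift of a Doob transform, also called the Föllmer drift [F85]. Filtering by a pairwise predicate appears in FriendlyCore [T+22], and our final test is in the style of propose-test-release [DL09]. The alternating-path property of greedy matchings is familiar from online matching [KVV90].

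## 2 Preliminaries

A dataset is a finite multiset of rows in $\mathcal X^d$. For distributions $U,V$, write $U\approx_{\varepsilon,\delta}V$ if $U(E)\le e^\varepsilon V(E)+\delta$ and $V(E)\le e^\varepsilon U(E)+\delta$ for all events $E$. An algorithm $M$ is $(\varepsilon,\delta)$-DP if $M(X)\approx_{\varepsilon,\delta}M(X')$ for all neighbors $X,X'$. This relation is preserved by post-processing and by mixtures, and its parameters add under composition. If $U\approx_{\varepsilon,\delta}V\approx_{\varepsilon',\delta'}V'$, then $U\approx_{\varepsilon+\varepsilon',\,e^{\varepsilon'}\delta+e^{\varepsilon}\delta'}V'$.

**Concentration.** A sum of independent centered variables bounded by $b_1,b_2,\dots$ is subgaussian with variance proxy $\sum_j b_j^2$. We also use the standard martingale forms of the Hoeffding and Bernstein inequalities.

**Fact 2.1.** *Consider a sum of at most $T$ martingale differences, and let $\Lambda\ge1$. If each is conditionally subgaussian with variance proxy $v$, the sum is $O(\sqrt{Tv\Lambda})$ except with probability $2e^{-\Lambda}$. If each has conditional subexponential norm at most $v$, and $\Lambda\le T$, the same holds with the bound $O(v\sqrt{T\Lambda})$.*

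The next fact is the $L^1$ Berry–Esseen theorem [CGS11, Chapter 4].

**Fact 2.2.** *Let $H$ be a sum of independent centered variables bounded by $b$, and let $\sigma^2=\mathbb EH^2$. Then $|\mathbb Ef(H)-\mathbb Ef(\sigma Z)|=O(b)$ for every $1$-Lipschitz $f$.*

**Channels.** Let $\mathcal X$ be finite. Put $g_P(y)=\nabla\log K_P(y)$, with derivatives taken along the simplex, so that $h_P(x,y)=\langle\mathbf e_x-P,g_P(y)\rangle$. Differentiating $\sum_yK_P(y)=1$ gives, for $y\sim K_P$,
$$\mathbb E\,g_P(y)=0,\qquad \mathbb E\,\nabla g_P(y)=-\Sigma_P,\qquad\text{where }\Sigma_P=\mathbb E\,g_P(y)g_P(y)^\top.\tag{1}$$
Let $F_P(x,x')=(\mathbf e_x-P)^\top\Sigma_P(\mathbf e_{x'}-P)$. Then $J_K(P)=\mathbb E_{x\sim P}F_P(x,x)$. By compactness, all these functions have bounded derivatives.

For every type of problem, $J_K(P)$ is convex in $K$, because $(a,b)\mapsto a^2/b$ is convex. Hence $\mathcal I$ is convex, and therefore continuous on $(\alpha_0,\infty)$.

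## 3 Private Estimation on Regular Datasets

This section and the next prove the following theorem, which gives all of our upper bounds.

**Theorem 3.1.** *Fix a finite $\mathcal X$, a channel $K$, numbers $J,\varepsilon>0$, and $c>\sqrt J/\mu(\varepsilon)$. For large $d$ there is a polynomial-time $(\varepsilon,\exp(-d^{1/250}))$-DP algorithm with the following guarantee. Given at least $n=\lceil c\sqrt d\rceil$ rows from a product distribution with $J_K(P_j)\le J$ for all $j$, the law of each $Y_j$ is within $o(1)$ of $K_{P_j}$ in total variation. The $o(1)$ is uniform in the distribution, in $j$, and in the number of rows.*

Choose $\varepsilon_0\in(0,\varepsilon)$ and $u^*$ with $J/c^2<u^*<\mu_0^2$, where $\mu_0=\mu(\varepsilon_0)$. Constants $C$ and implied constants may depend on these fixed quantities. Set
$$\Lambda=n^{1/100},\qquad T=\lceil\Lambda^6\rceil,\qquad D=d/T=\Theta(n^2/T).$$
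Split the columns into $T$ blocks of size at most $2D$. All vector norms are Euclidean. In particular, a family of vectors $f=(f_j)_{j\in B}$ indexed by a block has $\|f\|^2=\sum_{j\in B}\|f_j\|^2$.

### 3.1 Deterministic Regularity Conditions

Let $S$ have rows $x_i$ and empirical marginals $\hat P_j$. For a block $B$, define a linear map on $\mathbb R^S$ by
$$V_Bq=\Big(\sum_iq_i(\mathbf e_{x_{ij}}-\hat P_j)\Big)_{j\in B},$$
and let
$$\beta(S)=\max\Big\{1,\ \frac{\big||S|-n\big|}{n^{3/4}},\ \max_B\frac{\|V_B\|_{\rm op}^2}{6D}\Big\}.$$
Given any marginals $P=(P_j)$, we assign a *conflict value* to each single row and each pair of rows:
$$\kappa_{\{i\}}(P)=n^{-5/4}\Big(\sum_{j=1}^dF_{P_j}(x_{ij},x_{ij})-Jd\Big)_+,$$
$$\kappa_{\{i,i'\}}(P)=n^{-5/4}\max_B\max\Big\{\Big|\sum_{j\in B}F_{P_j}(x_{ij},x_{i'j})\Big|,\ \Big|\sum_{j\in B}\langle\mathbf e_{x_{ij}}-P_j,\mathbf e_{x_{i'j}}-P_j\rangle\Big|\Big\}.$$
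By smoothness, every conflict value satisfies
$$|\kappa_A(P)-\kappa_A(P')|\le Cn^{3/4}\max_j\|P_j-P_j'\|.\tag{2}$$
We call $S$ *regular* if $\beta(S)\le4$ and $\kappa_A(\hat P)\le3$ for all single rows and pairs $A$.

### 3.2 The Steering Algorithm

For $0\le u\le u^*$ and $z\in\mathbb R$, define
$$L(u,z)=e^{-\varepsilon_0}+2\sinh(\varepsilon_0)\,\Phi\Big(\frac{z-t(\varepsilon_0)\mu_0}{\sqrt{\mu_0^2-u}}\Big),\qquad\psi=\log L,\qquad\omega=\psi_z.$$
Then $|\psi|\le\varepsilon_0$ and $\omega>0$. The definitions of $t$ and $\mu$ give $\psi(0,0)=0$ and $\omega(0,0)=1$. Since $u^*<\mu_0^2$, each derivative of $\psi$ is bounded. The heat equation $L_u+\frac12L_{zz}=0$ gives
$$\psi_u+\omega\psi_z+\tfrac12\psi_{zz}=\tfrac12\omega^2,\qquad\omega_u+\omega\omega_z+\tfrac12\omega_{zz}=0.\tag{3}$$

**Algorithm 1: $\mathrm{Steer}(S)$.** Set $u_i=z_i=0$ for every row. For each block $B$ in turn:

1. If some $u_i>u^*$, halt and output $\bot$. Otherwise set $w_i=\omega(u_i,z_i)$ and $W=\sum_iw_i$. If $W<n/2$, halt and output $\bot$.
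2. For each $j\in B$, set $Q_j=\frac1W\sum_iw_i\mathbf e_{x_{ij}}$ and independently draw $Y_j\sim K_{Q_j}$.
3. For each row, compute
$$\xi_i=\frac1n\sum_{j\in B}h_{Q_j}(x_{ij},Y_j),\qquad s_i=\frac1{n^2}\sum_{j\in B}F_{Q_j}(x_{ij},x_{ij}),$$
and update $z_i\leftarrow z_i+\xi_i+w_is_i$ and $u_i\leftarrow u_i+s_i$.

After the last block, output $Y$.

Given the earlier blocks, $\xi_i$ has mean zero and variance $s_i\le C/T$, and is subgaussian with variance proxy $C/T$.

Suppose that $S$ is regular and that a block passes Step 1. Let $\Pi q=q-(\sum_iq_i)w/W$ and $\tilde V=V_B\Pi$. Since $Q-\hat P=V_Bw/W$, we have $(\tilde Vq)_j=\sum_iq_i(\mathbf e_{x_{ij}}-Q_j)$. Since $\|w\|\le C\sqrt n$,
$$\|\Pi\|_{\rm op}\le C,\qquad\|V_B\|_{\rm op},\ \|\tilde V\|_{\rm op}\le\frac{Cn}{\sqrt T},\qquad\|Q-\hat P\|\le C\sqrt{\frac nT}.\tag{4}$$
In this notation $\xi=\frac1n\tilde V^*g$, where $g_j=g_{Q_j}(Y_j)$.

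**Lemma 3.2.** *On a regular dataset, no $u_i$ ever exceeds $u^*$, whatever the outputs are.*

*Proof.* In each block that passes Step 1, (4) and Cauchy–Schwarz give $\sum_{j\in B}\|Q_j-\hat P_j\|\le CD/\sqrt n$. Using $\kappa_{\{i\}}(\hat P)\le3$,
$$u_i\le n^{-2}\big(Jd+3n^{5/4}+Cd/\sqrt n\big)\le J/c^2+o(1)<u^*.\qquad\square$$

**Lemma 3.3.** *On a regular dataset, except with probability $O(nTe^{-\Lambda})$, the algorithm does not output $\bot$, and the following hold initially and after every block:*

1. *For every row, $\sum(w_i\xi_i+\frac12w_i^2s_i)=\psi(u_i,z_i)+O(\Lambda^{-3/2})$, where the sum is over completed blocks.*
2. *$\sum_i\omega(u_i,z_i)=n(1+O(\Lambda^{-3/2}))$.*

*Proof.* Set all increments to zero after a halt. Except with the stated probability, every $|\xi_i|$ is at most $C\sqrt{\Lambda/T}$. For $f\in\{\psi,\omega\}$, Taylor's theorem shows that one block changes $f(u_i,z_i)$ by
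$$f_z\xi_i+\big(f_u+w_if_z+\tfrac12f_{zz}\big)s_i+\tfrac12f_{zz}(\xi_i^2-s_i)+O(|\xi_i|^3+|\xi_i|s_i+s_i^2).$$
The third terms are martingale differences of subexponential norm $C/T$. By Fact 2.1, their partial sums are $O(\sqrt{\Lambda/T})$. The last terms sum to $O(\Lambda^{3/2}/\sqrt T)=O(\Lambda^{-3/2})$. For $f=\psi$, the first identity in (3) now gives claim 1.

For $f=\omega$, the second term vanishes by (3). It remains to bound the sum over blocks of $\langle q,\xi\rangle$, where $q_i=\omega_z(u_i,z_i)$. We have $\langle q,\xi\rangle=\frac1n\langle\tilde Vq,g\rangle$, which by (4) has variance proxy $Cn/T$. Its partial sums are therefore $O(\sqrt{n\Lambda})$. The initial total weight is $|S|=n+O(n^{3/4})$, so claim 2 follows. Claim 2 and Lemma 3.2 rule out a halt. $\square$

### 3.3 Privacy Analysis

**Proposition 3.4.** *If $S$ and $S'$ are regular neighbors, then $\mathrm{Steer}(S)\approx_{\varepsilon_0+o(1),\,e^{-\Lambda/3}}\mathrm{Steer}(S')$.*

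Let $S=S'\cup\{x_0\}$. We draw the outputs from the run on $S$, and feed the same outputs to the run on $S'$. Quantities in the second run are primed, and we set $w_0'=0$. The objects $\hat P$, $V_B$ and $\tilde V$ refer to $S$. Define
$$\rho=\Big(\sum_{i\ne0}(u_i-u_i')^2+(z_i-z_i')^2\Big)^{1/2},\qquad\lambda=\sum_j\log\frac{K_{Q_j}(Y_j)}{K_{Q_j'}(Y_j)},$$
where the last sum is over the columns processed so far. Thus $\lambda$ is the privacy loss. The state between blocks, including the final state, is *good* if
$$|W/n-1|\le\Lambda^{-1},\qquad\rho\le n^{-1/6},\qquad|\lambda|\le\varepsilon_0+\Lambda^{-1/4}.$$
Here $W$ is the current value of $\sum_i\omega(u_i,z_i)$. The initial state is good. A block is *live* if all the states before it are good.

Consider a live block. Since $\omega$ is Lipschitz, $\sum_{i\ne0}(w_i-w_i')^2\le C\rho^2$. Hence $|W'/n-1|\le2/\Lambda$, and neither run halts. Let $v_j=\mathbf e_{x_{0j}}-Q_j$. Because $\tilde Vw=0$, the difference $\Delta=Q'-Q$ equals $\tilde V(w'-w)/W'$. By (4),
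$$\Delta=-\frac{w_0}{W'}v+r,\qquad\|r\|\le\frac{C\rho}{\sqrt T},\qquad\|\Delta\|\le\frac C{\sqrt T}.\tag{5}$$
The first term is the direct effect of row $0$, and $r$ is the feedback through the other rows.

**Lemma 3.5.** *Except with probability $O(nTe^{-\Lambda})$, we have $\rho\le CTn^{-1/4}$ after every live block.*

*Proof.* Write $\|\cdot\|_-$ for the norm over the rows $i\ne0$. We first show that in a live block
$$\|\xi'-\xi\|_-\le C\rho/T+Cn^{-1/4}.\tag{6}$$
Let $g_j'=g_{Q_j'}(Y_j)$. For $i\neq0$,
$$\xi_i'-\xi_i=\tfrac1n\big(\tilde V^*(g'-g)\big)_i-\tfrac1n\langle\Delta,g'\rangle.$$
We have $\langle\Delta,g'\rangle=\langle\Delta,g\rangle+O(\|\Delta\|^2)$. By (1), (5) and Hoeffding's inequality, this is $O(\sqrt{\Lambda/T})$ except with probability $2e^{-\Lambda}$. So the last term contributes $O(n^{-1/2})$ to (6).

Next, let $f_j=\nabla g_{\hat P_j}(Y_j)\,(\mathbf e_{x_{0j}}-\hat P_j)$. Integrating $\nabla g$ along the segment from $Q_j$ to $Q_j'$, and using (4) and (5),
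$$\Big\|g'-g+\frac{w_0}{W'}f\Big\|\le C\|r\|+\frac Cn\big(\|Q-\hat P\|+\|\Delta\|\big)\le\frac{C(\rho+n^{-1/2})}{\sqrt T}.$$
After applying $\frac1n\tilde V^*$, this error contributes $C(\rho+n^{-1/2})/T$. So (6) will follow if $\|\tilde V^*f\|_-\le Cn^{7/4}$.

Let $\Gamma=V_B^*f$. Then $(\tilde V^*f)_i=\Gamma_i-\langle w,\Gamma\rangle/W$ and $|\Gamma_0|\le CD$, so
$$\|\tilde V^*f\|_-\le C\|\Gamma\|_-+CD/\sqrt n.$$
We split $\Gamma$ into three parts.

* If each $Y_j$ had law $K_{\hat P_j}$, then by (1) the mean of $\Gamma_i$ would be $-\sum_{j\in B}F_{\hat P_j}(x_{ij},x_{0j})$. For $i\ne0$, regularity bounds this by $3n^{5/4}$ in absolute value. This part has norm $O(n^{7/4})$.
* The true law is $K_{Q_j}$. This changes the mean of $f$ by at most $C\|Q-\hat P\|$. By (4), it changes the mean of $\Gamma$ by $O(n^{3/2})$ in norm.
* Each $\Gamma_i$ is within $C\sqrt{D\Lambda}$ of its conditional mean, except with probability $2e^{-\Lambda}$. These fluctuations have norm $O(n^{3/2})$.

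This proves (6). We also have $|s_i'-s_i|\le Cn^{-2}\sum_{j\in B}\|\Delta_j\|\le C/n$. Therefore $\|s'-s\|_-\le Cn^{-1/2}$, and the vector with entries $w_i's_i'-w_is_i$ has norm at most $C\rho/T+Cn^{-1/2}$ over $i\neq0$. Altogether, a live block replaces $\rho$ by at most $(1+C/T)\rho+Cn^{-1/4}$. Iterating at most $T$ times from $\rho=0$ proves the lemma. $\square$

**Lemma 3.6.** *Except with probability $O(Te^{-\Lambda})$, after every live block,*
$$\lambda=\sum\big(w_0\xi_0+\tfrac12w_0^2s_0\big)+O(\Lambda^{-1/2}),$$
*where the sum is over completed blocks.*

*Proof.* In a live block, (5) gives $-\Delta=\frac{w_0}nv+\bar r$ with $\|\bar r\|\le C/(\Lambda\sqrt T)$. Let $\lambda_B$ be the block's contribution to $\lambda$. Its conditional mean is
$$\sum_{j\in B}\mathrm{KL}(K_{Q_j}\|K_{Q_j'})=\tfrac12\sum_{j\in B}\Delta_j^\top\Sigma_{Q_j}\Delta_j+O(\|\Delta\|^3)=\tfrac12w_0^2s_0+O\Big(\frac1{\Lambda T}\Big).$$
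Also, $\lambda_B-w_0\xi_0$ is a sum of conditionally independent terms
$$\log\frac{K_{Q_j}(Y_j)}{K_{Q_j'}(Y_j)}-\frac{w_0}n\langle v_j,g_j\rangle=O(\|\bar r_j\|+\|\Delta_j\|^2).$$
After centering, it therefore has variance proxy $C(\|\bar r\|^2+\|\Delta\|^4)\le C/(\Lambda^2T)$. Apply Fact 2.1, setting the increments of non-live blocks to zero. $\square$

*Proof of Proposition 3.4.* Suppose that the conclusions of Lemmas 3.3, 3.5 and 3.6 hold. Then after each live block,
$$|W/n-1|=O(\Lambda^{-3/2}),\qquad\rho=O(n^{-0.19}),\qquad\lambda=\psi(u_0,z_0)+O(\Lambda^{-1/2}).$$
Since $|\psi|\le\varepsilon_0$, the next state is good. Hence, in the run on $S$, all states are good except with probability $\delta_1=O(nTe^{-\Lambda})$.

We need a similar bound when the outputs are drawn from the run on $S'$. Let $E_B$ be the event that block $B$ is live and the state after it is not good. This event depends only on the outputs up to block $B$. For a live block, the conditional expectation of $e^{-2\lambda_B}$ under $S$ is
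$$\prod_{j\in B}\big(1+\chi^2(K_{Q_j'}\|K_{Q_j})\big)\le e^{C\|\Delta\|^2}\le2.$$
Before a live block, $|\lambda|\le\varepsilon_0+1$. A change of measure and Cauchy–Schwarz give $\Pr_{S'}[E_B]\le e^{\varepsilon_0+1}\sqrt{2\delta_1}$. The sum over blocks is at most $e^{-\Lambda/3}$ for large $d$.

Thus, under either dataset, with probability at least $1-e^{-\Lambda/3}$ the output is a complete sequence with $|\lambda|\le\varepsilon_0+\Lambda^{-1/4}$. $\square$

## 4 Private Estimation on Arbitrary Datasets

### 4.1 A Filter That Preserves Neighbors

**Algorithm 2: $\mathrm{Estimate}(X)$.** If $|X|\notin[n/2,2n]$, output $\bot$. Otherwise:

1. Let $\hat P$ be the marginals of $X$. Give each single row and each pair $A$ an independent exponential clock of rate $\exp\big(2\Lambda(\min\{\kappa_A(\hat P),2\}-1)\big)$.
2. Process the clocks that ring before time $1$ in order. When $A$ rings, delete its rows if all of them are still present. Let $k$ be the number of deletion steps, and $S$ the surviving rows.
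3. Let $\beta^*=\max\{\beta(S),k/\Lambda^2\}$. If $\beta^*>4$ or $S$ is not regular, output $\bot$.
4. With probability $1/(1+e^{\Lambda(\beta^*-2)})$, output $\mathrm{Steer}(S)$. Otherwise output $\bot$.

**Lemma 4.1.** *Let $S^+=S^-\cup\{x_0\}$ with $1\le|S^-|\le2n$. Suppose that all pairs in $S^+$ have conflict value at most $3$ at the marginals of $S^-$. Then $|\beta(S^+)-\beta(S^-)|=O(\Lambda^{-2})$.*

*Proof.* Fix a block, and let $V_\pm$ be the maps of the two datasets. Let $m=|S^-|$ and $v=(\mathbf e_{x_{0j}}-\hat P_j^-)_{j\in B}$. The update formula for a scatter matrix is $V_+V_+^*=V_-V_-^*+\frac m{m+1}vv^*$. Bounding the Gram matrix of $[V_-\ v]$ by its diagonal and off-diagonal blocks gives
$$\|V_-\|_{\rm op}^2\le\|V_+\|_{\rm op}^2\le\max\{\|V_-\|_{\rm op}^2,\|v\|^2\}+\|V_-^*v\|.$$
Here $\|v\|^2\le4D$ and $\|V_-^*v\|\le3n^{5/4}\sqrt m$. So $\max\{1,\|V\|_{\rm op}^2/(6D)\}$ changes by $O(Tn^{-1/4})=O(\Lambda^{-2})$. The size term in $\beta$ changes by at most $n^{-3/4}$. $\square$

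**Proposition 4.2.** *Algorithm 2 is $(\varepsilon_0+o(1),O(e^{-\Lambda/3}))$-DP.*

*Proof.* Let $X'=X\cup\{x_0\}$. The condition $\beta^*\le4$ forces the input size to be $n+O(n^{3/4})$. So if either size lies outside $[n/2,2n]$, both outputs are $\bot$. Otherwise, consider a hybrid that runs on the rows of $X$ but computes its clock rates from the marginals of $X'$.

*From $X$ to the hybrid.* By (2), each rate changes by a factor of at most $e^\gamma$, where $\gamma=O(\Lambda n^{-1/4})$. Let $k_0=\lceil4\Lambda^2\rceil+1$. Record the first $k_0$ deletions and their times, continuing past time $1$ if necessary. In both runs, the output is the same randomized function of this record.

By memorylessness, the record has density $\prod_{l\le k_0}a_le^{-R_l\tau_l}$. Here $a_l$ is the rate of the $l$-th deleted set, $\tau_l$ is the waiting time for that deletion, and $R_l$ is the total rate of the sets present during the wait. The log ratio of the two densities is at most $k_0\gamma+(e^\gamma-1)\sum_lR_l\tau_l$ in absolute value. Under either law, with its own rates, $\sum_lR_l\tau_l$ is a sum of $k_0$ independent standard exponentials. It exceeds $4k_0$ with probability at most $e^{-k_0}$. Since $k_0\gamma=o(1)$, the two outputs are $\approx_{o(1),\,e^{-k_0}}$.

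*From the hybrid to $X'$.* Use the same clocks for the sets common to both runs. We claim that the two sets of survivors always differ by at most one row. This holds at the start. A clock that causes a deletion in only one run must belong to a set containing the extra row. If that set is a single row, the survivors become equal. If it is a pair, its other member becomes the extra row, now in the other run. This proves the claim. It also shows that one-sided deletions alternate between the runs, so the two values of $k$ differ by at most $1$.

Except with probability $e^{-\Lambda}$, every set with conflict value at least $2$ rings before time $1$. Fix clocks with this property. If $\beta^*>3$ in both runs, each outputs $\bot$ with probability at least $1-e^{-\Lambda}$.

Otherwise, both runs made $O(\Lambda^2)$ deletions. So the marginals of both sets of survivors are within $O(\Lambda^2/n)$ of those of $X'$. By (2), all conflict values in the larger set are at most $3$ at the marginals of either set. By Lemma 4.1, the two values of $\beta^*$ differ by $O(\Lambda^{-2})$. Both are therefore at most $4$, and both sets are regular. The probabilities of the two outcomes of the coin in Step 4 change by factors $e^{O(1/\Lambda)}$. Proposition 3.4 then applies to the call to Steer.

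Averaging over the clocks and chaining the two comparisons completes the proof. $\square$

### 4.2 Accuracy Analysis

**Lemma 4.3.** *Let $X$ consist of $m$ rows from $P_1\otimes\dots\otimes P_d$, where $|m-n|\le n^{3/4}$ and all $J_K(P_j)\le J$. Then Algorithm 2 outputs $\bot$ with probability $o(1)$, and the law of each $Y_j$ is within $o(1)$ of $K_{P_j}$.*

*Proof.* Given any two entries of column $j$, the vector $\hat P_j-P_j$ has mean $O(1/n)$ and second moment $O(1/n)$. By Taylor's theorem, each summand in a pair's conflict value has mean $O(1/n)$, and each summand in a single row's value has mean at most $J+O(1/n)$. The columns are independent and the summands are bounded. By Hoeffding's inequality and a union bound, all conflict values are at most $1/2$ with probability $1-o(1)$. In that case every rate is at most $e^{-\Lambda}$, and with probability $1-o(1)$ no clock rings before time $1$.

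Next we bound $V_B$. Let $\bar V_B$ be the same map centered at $P_j$ instead of $\hat P_j$. Then $V_B$ is $\bar V_B$ composed with an orthogonal projection. For a unit vector $q$, the quantity $\|\bar V_Bq\|^2$ is a sum of at most $2D$ independent variables with mean at most $1$ and subexponential norm $O(1)$. It exceeds $3D$ with probability $e^{-\Omega(D)}$. The unit sphere has a $1/4$-net of size $9^m=e^{o(D)}$. Hence, with probability $1-o(1)$, every block has $\|V_B\|_{\rm op}^2\le\frac{16}9\cdot3D\le6D$.

So with probability $1-o(1)$, the dataset is regular, $S=X$, $\beta^*=1$, and Steer is called. It therefore suffices to analyze $\mathrm{Steer}(X)$ on the unconditioned sample. By Lemma 3.3, it halts with probability $o(1)$. The weights used for column $j$ depend only on earlier blocks, so they are independent of that column. Given weights that pass Step 1,
$$\mathbb E\|Q_j-P_j\|^2\le\|w\|^2/W^2=O(1/n).$$
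The lemma follows because $K$ is Lipschitz. $\square$

### 4.3 Putting It All Together

*Proof of Theorem 3.1.* Given $N$ rows, compute $\hat N=N+\mathrm{Lap}(\Lambda)$, and keep each row independently with probability $n/\max\{n,\hat N\}$. Run Algorithm 2 on the kept rows, and replace $\bot$ by a fixed element of $\mathcal Y^d$.

Releasing $\hat N$ costs $1/\Lambda$ in privacy. Given $\hat N$, the subsampling can be coupled so that neighbors become neighbors or equal datasets. By Proposition 4.2, the algorithm is $(\varepsilon_0+o(1),O(e^{-\Lambda/3}))$-DP. This suffices, because $\Lambda=\Theta(d^{1/200})$.

If $N\ge n$, the number of kept rows is within $n^{3/4}$ of $n$ with probability $1-o(1)$, so Lemma 4.3 gives accuracy. Every step takes polynomial time. For the operator norms it is enough to compute $\beta$ to within $\Lambda^{-2}$, which does not affect the analysis. $\square$

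*Upper bounds in Theorems 1.1 and 1.3.* Let $c>\sqrt{\mathcal I(\alpha)}/\mu(\varepsilon)$. By continuity of $\mathcal I$, there is a channel whose risk is strictly below $\alpha$ and which has $\sup_{\mathcal P}J_K<c^2\mu(\varepsilon)^2$. For types (A) and (B), apply Theorem 3.1.

For type (C), extend $K$ to a smooth positive channel on $\mathbb R$. Round every entry of the data to a finite grid. For a distribution $P$ on the grid with mean $m_P$, define $\tilde K_P=K_{m_P}$. Then $J_{\tilde K}(P)=\mathrm{Var}(P)\,J_K(m_P)$. As the grid becomes finer and wider, the mean and variance of the rounded $\mathcal N(\theta,1)$ tend to $\theta$ and $1$, uniformly for $|\theta|\le R$. So for a suitable fixed grid both strict inequalities persist, and Theorem 3.1 applies.

Finally, a replacement is a removal followed by an addition. An $(\varepsilon/2,\delta)$-DP algorithm is therefore $(\varepsilon,(1+e^{\varepsilon/2})\delta)$-DP for replacement neighbors. $\square$

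## 5 Lower Bounds

We first treat types (A) and (C). Fix a constant $b$. For $P\in\mathcal P$, define a set $\mathcal T_P$ of *tests* as follows.

* For type (A), a test is a function $f:\mathcal X\times\mathcal Y\to[-b,b]$ with $\mathbb E_{x\sim P}f(x,y)=0$ for every $y$.
* For type (C), a test has the form $f(x,y)=(x-\theta)a(y)$ with $|a|\le b$.

### 5.1 A Sharp Tracing Inequality

Fix $P_1,\dots,P_d\in\mathcal P$ and tests $f_j\in\mathcal T_{P_j}$. For a row $x\sim\bigotimes_jP_j$, put
$$H(x,y)=\sum_jf_j(x_j,y_j),\qquad\sigma(y)^2=\mathbb E_xH(x,y)^2.$$
Then $\sigma(y)\le b\sqrt d$ and $\mathbb E_x\max_y|H(x,y)|\le bd$. For fixed $y$, the conclusion of Fact 2.2 holds for $H(x,y)$, which for type (C) is exactly Gaussian. Write $\mathbb E_N$ for expectation when $Y=M(X_1,\dots,X_N)$, and let $\bar\sigma_N=\mathbb E_N\sigma(Y)$.

**Lemma 5.1.** *Let $M$ be $(\varepsilon,\delta)$-DP with $\delta=o(d^{-1/2})$, and write $\mu,t,\nu$ for their values at $\varepsilon$. Uniformly in $N$, the distributions and the tests,*
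$$\mathbb E_NH(X_1,Y)\le\mu\bar\sigma_N+(t-\mu)(\bar\sigma_N-\bar\sigma_{N-1})+o(\sqrt d).$$
*For replacement neighbors, $\mathbb E_NH(X_1,Y)\le\nu\bar\sigma_N+o(\sqrt d)$.*

*Proof.* Condition on $X_2,\dots,X_N$. Let $M_x$ be the output law when $X_1=x$, and $M_\varnothing$ the output law without that row. Define $G(s)=e^\varepsilon s_+-e^{-\varepsilon}(-s)_+$. Applying privacy separately to the positive and negative parts gives
$$\sum_yM_x(y)(H-t\sigma)\le\sum_yM_\varnothing(y)\,G(H-t\sigma)+2\delta\max_y|H-t\sigma|.$$
The choice of $t$ gives $e^\varepsilon(1-\Phi(t))+e^{-\varepsilon}\Phi(t)=1$, so $\mathbb EG(Z-t)=\mu-t$. By Fact 2.2, $\mathbb E_xG(H-t\sigma)=(\mu-t)\sigma+O(1)$. Averaging over all rows,
$$\mathbb E_NH-t\bar\sigma_N\le(\mu-t)\bar\sigma_{N-1}+O(1+\delta d),$$
which is the first claim.

For the second claim, fix $\eta>0$ and a large constant $A$. For each $y$, let
$$\tau=\nu\sigma+\eta\sqrt d,\qquad U(x)=(H-\tau)_+,\qquad V(x)=\min\{(\tau-H)_+,A\sqrt d\}.$$
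The function $s\mapsto\mathbb E(s-\sigma Z)_+-e^\varepsilon\mathbb E(\sigma Z-s)_+$ vanishes at $\nu\sigma$ and has slope at least $1$. The truncation in $V$ lowers its mean by at most $\mathbb E(\tau-H)^2/(A\sqrt d)=O(\sqrt d/A)$. By Fact 2.2, for large $A$ and $d$,
$$\mathbb EV\ge e^\varepsilon\,\mathbb EU+\eta\sqrt d/2.$$
Privacy gives $M_x(y)\le e^\varepsilon M_{x'}(y)+r_{x,x'}(y)$, with $r\ge0$ and $\sum_yr_{x,x'}(y)\le\delta$. Multiply by $U(x)V(x')/\mathbb EV$, average over independent $x,x'$, and sum over $y$. Since $V/\mathbb EV\le2A/\eta$, we obtain
$$\sum_y\mathbb E_x[M_x(y)U(x)]\le\sum_y\mathbb E_x[M_x(y)V(x)]+O(\delta dA/\eta).$$
Now $H-\tau\le U-V$, so $\mathbb E_NH\le\nu\bar\sigma_N+\eta\sqrt d+o(\sqrt d)$. This holds for every $\eta>0$. $\square$

### 5.2 From Tracing to Fisher Information

Define the truncated information
$$J_K^b(P)=\max_{f\in\mathcal T_P}\ \mathop{\mathbb E}_{x\sim P,\;y\sim K_P}\big[2f(x,y)h_P(x,y)-f(x,y)^2\big].$$
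For fixed $f$ this expectation is linear in $K$, so $J_K^b(P)$ is convex in $K$. Suppose that $K_P$ is the law of the output $Y$ of an algorithm on samples $X_1,\dots,X_N\sim P$. Differentiating the product measure gives the fingerprinting identity
$$\mathop{\mathbb E}_{x\sim P,\;y\sim K_P}[f(x,y)h_P(x,y)]=\sum_{i=1}^N\mathbb Ef(X_i,Y).\tag{7}$$
For type (A), this follows from $K_P(y)h_P(x,y)=\sum_i(\Pr[Y=y\mid X_i=x]-K_P(y))$ and the centering of $f$. For type (C), it follows from $\partial_\theta K_\theta(y)=\mathbb E[\mathbf 1\{Y=y\}\sum_i(X_i-\theta)]$.

*Lower bound in Theorem 1.1.* Suppose that $n=n_d\le c\sqrt d$ for infinitely many $d$. Fix $J_0>c^2\mu^2$ and $\gamma\in(0,1)$. We will show that $\mathcal I(\alpha+\gamma)\le J_0$. Continuity of $\mathcal I$ then gives $c\ge\sqrt{\mathcal I(\alpha)}/\mu$.

Take $b^2=J_0|\mathcal Y|/(\gamma p_0)$, with $p_0=1$ for type (C). Modify the private algorithm $M$ so that each answer is replaced by a uniform one with probability $\gamma$. Let $k=\lceil d^{1/4}\rceil$.

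Consider the channels that arise from algorithms with $n+k$ samples, have risk at most $\alpha+\gamma$, and give every answer probability at least $\gamma/|\mathcal Y|$. Let $\mathcal K$ be their closure in $C^1$. For fixed $d$, their derivatives of each order are uniformly bounded. Hence $\mathcal K$ is a compact convex set of smooth channels with the same risk and positivity properties.

Let $\pi$ be a finitely supported prior on $\mathcal P$. Define a channel $K\in\mathcal K$ by the following algorithm. Choose $N\in\{n+1,\dots,n+k\}$ and $j\in[d]$ uniformly. Put $N$ input samples in column $j$. Fill every other column with $N$ samples from an independent draw from $\pi$. Run $M$ and return $Y_j$.

For each $P$ in the support of $\pi$, let $f_P$ attain $J_K^b(P)$. Now draw $P_1,\dots,P_d$ independently from $\pi$, and use the tests $f_j=f_{P_j}$. From here on, $\mathbb E_N$ and $\bar\sigma_N$ include the average over this draw. By (7), linearity in $K$, and symmetry of the rows,
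$$d\mathop{\mathbb E}_{P\sim\pi}J_K^b(P)=\frac1k\sum_{N=n+1}^{n+k}\Big(2N\,\mathbb E_NH(X_1,Y)-\mathbb E_N\sigma(Y)^2\Big).\tag{8}$$
We have $\mathbb E_N\sigma^2\ge\bar\sigma_N^2$ and $2N\mu\bar\sigma_N-\bar\sigma_N^2\le N^2\mu^2$. By Lemma 5.1, the right side of (8) is at most
$$(n+k)^2\mu^2+\frac{2(t-\mu)}k\sum_{N=n+1}^{n+k}N(\bar\sigma_N-\bar\sigma_{N-1})+o(d).$$
Summation by parts bounds the middle term by $O((n+k)\sqrt d/k)=o(d)$. Thus, for every $\pi$, some $K\in\mathcal K$ satisfies $\mathbb E_\pi J_K^b\le c^2\mu^2+o(1)$, where the error term does not depend on $\pi$.

Apply the minimax theorem to each finite subset of $\mathcal P$, and then use compactness of $\mathcal K$. For large $d$, this yields a single $K\in\mathcal K$ with $J_K^b(P)<J_0$ for all $P\in\mathcal P$.

It remains to remove the truncation. Suppose that $J_K(P)\ge J_0$ for some $P$. By our choice of $b$, the function $f=\sqrt{J_0/J_K(P)}\,h_P$ is a test. It gives
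$$J_K^b(P)\ge2\sqrt{J_0J_K(P)}-J_0\ge J_0,$$
a contradiction. Hence $\mathcal I(\alpha+\gamma)\le J_0$, which settles types (A) and (C).

For type (B), let $P^\eta=(1-\eta)P+\eta\,\mathrm{Unif}(\mathcal X)$. The family $\{P^\eta\}$ is of type (A), so the argument above produces a channel $K$ for it. Put $\tilde K_P=K_{P^\eta}$. Since $P^\eta\ge(1-\eta)P$,
$$J_{\tilde K}(P)=(1-\eta)^2\mathop{\mathbb E}_{y\sim K_{P^\eta}}\mathop{\mathrm{Var}}_{x\sim P}h_{P^\eta}(x,y)\le J_K(P^\eta)\le J_0.$$
By uniform continuity of $\ell$, the risk of $\tilde K$ is at most $\alpha+2\gamma$ for small $\eta$. We conclude as before. $\square$

*Lower bound in Theorem 1.3.* Randomly permute the rows, so that $M$ is symmetric. Repeat the argument with the single sample size $N=n$, using the second part of Lemma 5.1. The right side of (8) is then at most $n^2\nu^2+o(d)$. $\square$

## 6 Evaluating the Formula

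*Proof of Corollary 1.2.* For a coin of bias $p$, we have $J_K(p)=p(1-p)I_K(p)$, where $I_K(p)=\sum_y(\partial_pK_p(y))^2/K_p(y)$ is the usual Fisher information.

For part 1, restrict the answers to a grid of mesh at most $a^2$. Rounding changes the root-mean-square error by at most $a^2$, so it suffices to estimate $\mathcal I$ on this grid at risk $a^2(1+O(a))$. The channel that rounds $p+\mathcal N(0,(a-a^2)^2)$ to the grid has error at most $a$ and $J_K\le1/(4(a-a^2)^2)$.

Conversely, the van Trees inequality [GL95] bounds the Bayes mean squared error below by $1/(\mathbb E\,I_K+I_{\rm prior})$. The squared-cosine prior on $[\frac12-\sqrt a,\frac12+\sqrt a]$ has $I_{\rm prior}=\pi^2/a$. It follows that $\sup_pJ_K(p)\ge(1-O(a))/(4a^2)$. The Gaussian case is the same without the factor $p(1-p)$, after scaling the loss into $[0,1]$.

For part 2, write $p=\sin^2\chi$ and $K_p(\text{high})=\sin^2\phi$, with angles in $(0,\pi/2)$. Then $J_K=(d\phi/d\chi)^2$. The error constraints force $\phi$ to rise by at least
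$$\arcsin\sqrt{1-\alpha}-\arcsin\sqrt\alpha=\arcsin(1-2\alpha)$$
between $p_-$ and $p_+$. The largest slope is minimized by taking $\phi$ linear in $\chi$ on this interval, and this choice extends to a channel on $[0,1]$. Theorem 1.1 now gives both parts. $\square$
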